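\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RD}{\mathcal{R}(D)}
\newcommand{\mk}{\leftrightarrow}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\title{On the Shape of Multistage Wyner-Ziv Rate Regions and the Limits of Generalized Successive Refinability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sets occur, up to scaling and arbitrarily good approximation, as rate regions of $N$-stage successive refinement with degraded side informations. For finite sources with stage-dependent distortion measures, they are the closed, convex, sum-incremental sets that are closed under one operation, which we call switching. Regions of binary sources are closed under a stronger operation, blending. Every closed sum-incremental set with this stronger property is approximated by a uniform bit under Hamming distortion, with side informations obtained through binary symmetric channels whose random crossover probability is known to the decoder. The two classes coincide for two stages and differ for three or more. The binary examples have very small rates, so these statements concern shapes and ratios, not additive gaps. It follows that for each $N$ the uniform bit is, in the supremum over side informations and distortion levels, as far from generalized successive refinability as any finite source: the worst ratio to the Heegard-Berger rates is $4/3$ for two stages and tends to $e$. Finally, for a uniform bit under Hamming distortion with fixed positive crossover probabilities, we reduce the $N$-stage region to one parameter per stage. This source is generalized successively refinable at all distortions if and only if the crossover probabilities take at most one value below $1/2$.
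\end{abstract}

\section{Introduction}

Whether a source can be described in stages at no cost in rate was first asked by Koshelev \cite{Kos} and by Equitz and Cover \cite{EC}, and the rate region of that problem was found by Rimoldi \cite{Rim}. Steinberg and Merhav \cite{SM} gave each decoder a side information in the manner of Wyner and Ziv \cite{WZ}, and solved the two-stage problem when the side informations are degraded. Tian and Diggavi \cite{TD} solved it for any number of stages. They also proposed to compare each partial sum of the rates with the Heegard-Berger rate \cite{HB} of the decoders served so far, and called a source {\em generalized successively refinable} when all these rates are attained together. They proved this property for the Gaussian source, and for the two-stage doubly symmetric binary source (DSBS) whose first decoder has no side information. They suggested that it is common among familiar sources.

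The single-letter formula of \cite{TD} does not say what a region can look like. It is observed there that a set can be a region only if it is {\em sum-incremental}, a property going back to Effros \cite{Eff}, and time sharing gives convexity. In this work we find all the restrictions that survive scaling and passage to limits. For arbitrary finite sources with stage-dependent distortion measures there is exactly one more: the encoder may switch between codes from stage to stage. Binary sources obey exactly a fractional version of this rule, which we call blending. The main step is a construction that approximates every set allowed by the latter rule, using only a uniform bit, Hamming distortion, and binary symmetric side informations with rare flags marking unreliable symbols. In particular, every two-stage region of every finite source is a limit of rescaled regions of this one family. The rates in the construction are very small, which is why the statements are made up to scale.

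This shows how far the binary example of \cite{TD} is from the general case. For each $N$, the worst multiplicative loss against the Heegard-Berger rates within our family equals the worst loss over all finite sources. In the two examples of \cite{TD}, the whole gap to the Wyner-Ziv rates comes from the encoder's uncertainty about the side information. In ours, almost all of it comes from progressive encoding. The half-bit bound of Lastras and Berger \cite{LB} and the constant-gap bounds of \cite{TD2} are of a different kind, being additive and specific to squared error.

We then remove the flags and solve the DSBS with any number of binary symmetric side informations. The case of identical side informations was treated in \cite{SM}. The two-stage case with an uninformed first decoder was bounded by Kerpez \cite{Ker} and solved in \cite{TD} as a constrained minimization over four parameters. For two different noisy side informations we know only of partial results, such as the achievable tradeoffs in \cite{NTG}. Our formula is convex and has one parameter per stage. It implies that the two known refinable cases, and their concatenation, are the only ones that are refinable at all distortions.

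Two tools are borrowed. The first is the representation of an observation of a bit by a convex function, under which the Blackwell order becomes a lattice \cite{Bla,BR}; it is used for optimization over signals in \cite{GK}. The second is the analysis of randomized online bidding by Chrobak, Kenyon, Noga and Young \cite{CKNY}. The constant $e$, the random geometric grid and the dual argument in Section \ref{sec:gsr} come from that problem.

Section \ref{sec:not} fixes the notation, and Section \ref{sec:char} characterizes the regions that occur. The worst-case loss is derived in Section \ref{sec:gsr}, and the DSBS is treated in Section \ref{sec:dsbs}. Section \ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Notation and Problem Statement}
\label{sec:not}

Rates are in nats. We write $a_+=\max(a,0)$, $h$ for the binary entropy function, and $p*q=p(1-q)+q(1-p)$. For $R\in[0,\infty)^N$ put $\bar R_m=R_1+\dots+R_m$ and $\bar R_0=0$. We say that $R$ {\em dominates} $R'$ if $\bar R_m\ge\bar R'_m$ for all $m$. Let $e_1=(1,0,\dots,0)$.

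A {\em system} consists of a memoryless source $(X,Y_1,\dots,Y_N)$ on finite alphabets with $X\mk Y_N\mk\cdots\mk Y_1$, distortion measures $d_1,\dots,d_N$ with finite reconstruction alphabets, and distortion levels $D=(D_1,\dots,D_N)$. The encoder observes the $X$ sequence and forms $N$ messages, at rates $R_1,\dots,R_N$. Decoder $m$ observes the first $m$ messages and the $Y_m$ sequence, and must attain average distortion $D_m$ under $d_m$. The closed set of asymptotically achievable rate vectors is denoted by $\RD$ and is assumed nonempty.

A {\em test chain} is a sequence of finite-valued random variables with
\[
U_1\mk\cdots\mk U_N\mk X\mk Y_N\mk\cdots\mk Y_1,
\]
such that for each $m$ some function of $(U_m,Y_m)$ attains distortion at most $D_m$. With $U_0$ constant, its rate vector $I$ is
\begin{equation}\label{eq:I}
I_m=I(X;U_m|U_{m-1},Y_m)=I(X;U_m|Y_m)-I(X;U_{m-1}|Y_m).
\end{equation}

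\begin{fact}[{\cite[Theorem 1 and Remark 1]{TD}}]\label{fact:TD}
A nonnegative vector belongs to $\RD$ if and only if it dominates the rate vector of a test chain.
\end{fact}

The statement in \cite{TD} uses a common distortion measure. The extension to different measures is noted there and has the same proof. We will also use
\begin{equation}\label{eq:late}
I(X;U_i|U_{i-1},Y_k)\le I(X;U_i|U_{i-1},Y_l),\qquad l\le k.
\end{equation}
This holds because the left side equals $H(U_i|U_{i-1},Y_k,Y_l)-H(U_i|U_{i-1},X)$.

\begin{definition}
A set $\K\subseteq[0,\infty)^N$ is {\em admissible} if it is nonempty, closed and sum-incremental. The last condition means that $\K$ contains every nonnegative vector that dominates one of its members. We put $b_m(\K)=\inf_{R\in\K}\bar R_m$.
\end{definition}

The region $\RD$ is admissible, and $b_m(\RD)$ is the Heegard-Berger rate $R_{HB}(D_1,\dots,D_m)$. Let $R^{HB}$ be the vector with these partial sums. The system is generalized successively refinable if $R^{HB}\in\RD$. The Wyner-Ziv function of decoder $m$ is denoted by $R^*_{X|Y_m}$.

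\begin{definition}
Admissible sets $\K,\K'$ are {\em $\epsilon$-close} if $\K+\epsilon e_1\subseteq\K'$ and $\K'+\epsilon e_1\subseteq\K$. The set $\K$ is {\em approximable} by a class of systems if, for every $\epsilon>0$, there are a system in the class and a number $s>0$ such that $s\RD$ and $\K$ are $\epsilon$-close.
\end{definition}

\begin{definition}
A {\em flagged DSBS} is a system in which $X$ is a uniform bit, all distortion measures are Hamming, and $Y_m=(Z_m,X\oplus E_m)$. Here $(Z_m,E_m)$ is independent of $X$, the flag $Z_m$ takes finitely many values in $(0,1/2]$, and $P(E_m=1|Z_m)=Z_m$. If every $Z_m$ is a constant $p_m$, the system is called a DSBS.
\end{definition}

\section{The Characterization of the Regions That Occur}
\label{sec:char}

\begin{definition}
Let $R^1,\dots,R^J$ be rate vectors. Let $\lambda_{j,k}\ge0$ satisfy $\sum_j\lambda_{j,k}=1$ for each stage $k$, and put $\Lambda_j(i,m)=\max_{i\le k\le m}\lambda_{j,k}$. The {\em blend} with weights $\lambda$ is the rate vector $B$ with
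\begin{equation}\label{eq:blend}
\bar B_m=\sum_{j=1}^J\sum_{i=1}^m\Lambda_j(i,m)R^j_i,\qquad 1\le m\le N.
\end{equation}
A blend whose weights are all $0$ or $1$ is a {\em switch}.
\end{definition}

A switch serves decoder $k$ with one code $j_k$, sending those of its first $k$ layers that have not yet been sent. If $\tau_j(m)$ is the last $k\le m$ with $j_k=j$, or $0$ if there is none, then $\bar B_m=\sum_j\bar R^j_{\tau_j(m)}$. A blend asks decoder $k$ to combine fractions $\lambda_{j,k}$ of several codes, and charges each layer only for the largest fraction needed so far. Weights that do not depend on $k$ give convex combinations.

\begin{theorem}\label{thm:all}
An admissible set is approximable by systems with arbitrary finite alphabets and stage-dependent distortion measures if and only if it is convex and closed under switching.
\end{theorem}

The next theorem is our main result.

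\begin{theorem}\label{thm:bin}
For an admissible set $\K$ the following are equivalent.
\begin{enumerate}
\item $\K$ is closed under blending.
\item $\K$ is approximable by systems in which $X$ is binary, with arbitrary source distribution, degraded side informations and distortion measures.
\item $\K$ is approximable by flagged DSBSs.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:all} is proved in Appendix \ref{app:all}, and Theorem \ref{thm:bin} in Appendices \ref{app:nec} and \ref{app:con}. The two constructions behind them are stated separately for later use.

\begin{lemma}\label{lem:all}
For any $R^1,\dots,R^J$ with nonnegative integer entries, there is a system for which $\RD/\ln2$ consists exactly of the rate vectors that dominate a convex combination of switches of $R^1,\dots,R^J$.
\end{lemma}

\begin{lemma}\label{lem:bin}
Let $R^1,\dots,R^J$ be rate vectors with positive first entries, and let $\mathcal B$ be the set of rate vectors that dominate a blend of them. For every $\epsilon>0$ there are a flagged DSBS and a number $p>0$ such that $\RD/p$ and $\mathcal B$ are $\epsilon$-close, and
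\begin{equation}\label{eq:wz}
R_{HB}(D_1,\dots,D_m)-R^*_{X|Y_m}(D_m)\le2\epsilon p,\qquad 1\le m\le N.
\end{equation}
\end{lemma}

The idea of Lemma \ref{lem:bin} is the following. Suppose that the side information has a very small crossover probability $p$. Describing a fraction $\gamma$ of the bits with error probability $e^{-t}\gg p$ then costs about $p\gamma t$ when $t$ is large. Such a description acts like a rectangle of height $\gamma$ and width $t$, and several descriptions cost the area of the union of their rectangles. A flag $Z_m=e^{-t}$ rewards decoder $m$ for the height reached at $t$. We represent code $j$ by nested rectangles of height $A^{-j}$ and widths $A^j\bar R^j_m$. For large $A$, the rectangles of different codes barely overlap.

\begin{corollary}\label{cor:two}
For $N=2$, the classes in Theorems \ref{thm:all} and \ref{thm:bin} are equal. They consist of the convex admissible sets $\K$ that contain the point $(b_1(\K),b_2(\K))$. For each $N\ge3$, there is a region that is not approximable by systems with a binary source.
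\end{corollary}

Thus the only further restriction in two stages is that the encoder may discard its first message and start again.

For the proof, fix $M_1\ge\dots\ge M_N\ge0$. For $S\subseteq\{1,\dots,N\}$ let
\[
f_j(S)=\sum_{i\le\max S}R_i^j\,M_{\min\{k\in S:\,k\ge i\}},\qquad f_j(\emptyset)=0 .
\]
The number $\Lambda_j(i,m)$ is the measure of the set of $\xi\in(0,1)$ for which $\{k:\lambda_{j,k}>\xi\}$ meets $[i,m]$. Hence every blend satisfies
\begin{equation}\label{eq:cake}
\sum_mM_mB_m=\sum_j\int_0^1f_j(\{k:\lambda_{j,k}>\xi\})\,d\xi .
\end{equation}
Note also that $\sum_mM_mR_m=\sum_m(M_m-M_{m+1})\bar R_m$, with $M_{N+1}=0$, so this sum is monotone under domination.

\medskip\noindent{\em Proof of Corollary \ref{cor:two}}

Let $N=2$. Choose random indices $j_1,j_2$ with laws $\lambda_{\cdot,1},\lambda_{\cdot,2}$ such that $P(j_1=j_2=j)=\min(\lambda_{j,1},\lambda_{j,2})$. Then $P(j\in\{j_1,j_2\})=\Lambda_j(1,2)$, so the blend is the mean of a random switch. The two classes therefore agree. A switch that changes codes has the form $(R_1,\bar R'_2)$ with $R,R'\in\K$, and dominates $(b_1,b_2)$. Conversely, if $\K$ is closed under switching, both infima are attained by Lemma \ref{lem:basic}(a) in Appendix \ref{app:all}, and $(b_1,b_2)$ is itself a switch.

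For $N=3$ take $M=(3,2,1)$ and the three vectors below. The table lists $f_j(S)$.
\[
\begin{array}{c|ccccccc}
S&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&\{1,2,3\}\\\hline
R^1=(1,5,0)&3&12&6&13&8&12&13\\
R^2=(1,2,6)&3&6&9&7&11&12&13\\
R^3=(3,0,4)&9&6&7&9&13&10&13
\end{array}
\]
Checking the five partitions of $\{1,2,3\}$ shows that every switch satisfies $3B_1+2B_2+B_3\ge13$. The whole rescaled region of Lemma \ref{lem:all} therefore satisfies this inequality. Now give weight $1/2$ to $R^1$ at stages $1,3$, to $R^2$ at stages $1,2$, and to $R^3$ at stages $2,3$. This blend has value $(8+7+10)/2<13$. So the region is not closed under blending, and Theorem \ref{thm:bin} applies. For $N>3$, append zeros to the three vectors. \done

\section{The Worst Failure of Generalized Successive Refinability}
\label{sec:gsr}

For $0<b_1\le\dots\le b_N$ and $M_1\ge\dots\ge M_N>M_{N+1}=0$, put $\mu_m=M_m-M_{m+1}$ and define
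\begin{equation}\label{eq:cN}
\Gamma(b,M)=\min\sum_{[i,k]}M_ib_k,\qquad
c_N=\sup_{b,M}\frac{\Gamma(b,M)}{\sum_m\mu_mb_m}.
\end{equation}
The minimum is over partitions of $\{1,\dots,N\}$ into intervals $[i,k]$.

\begin{theorem}\label{thm:ratio}
Every $N$-stage system satisfies $c_NR^{HB}\in\RD$. For every $c<c_N$ there is a flagged DSBS with $cR^{HB}\notin\RD$. Moreover $c_2=4/3$, $c_N\le e$, and $c_N\to e$.
\end{theorem}

\noindent{\em Proof of Theorem \ref{thm:ratio}}

We begin with the constants. For $N=2$, normalize to $b=(x,1)$ and $M=(1,y)$, and put $s=x+y\le2$. The ratio in (\ref{eq:cN}) is
\[
\frac{\min(1,s)}{s-xy}\le\frac{\min(1,s)}{s-s^2/4}\le\frac43,
\]
with equality at $x=y=1/2$. For general $N$, round each $b_m$ up to the nearest point $\tilde b_m$ of $\{e^{n+\xi}:n\in\mathbb Z\}$, where $\xi$ is uniform on $(0,1)$, and group the indices with equal $\tilde b_m$. This partition costs at most $\sum_m\mu_m\tilde b_m\,e/(e-1)$. Since $\E\tilde b_m=(e-1)b_m$, we get $c_N\le e$. In the other direction, take $b_m=1/M_m=e^{\alpha m}$. An interval of $n$ indices costs $e^{\alpha(n-1)}\ge e^{1-\alpha}\alpha n$, while $\sum_m\mu_mb_m\le1+\alpha N$. The choice $\alpha=N^{-1/2}$ gives $c_N\to e$.

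Next let $b_m=b_m(\RD)$, and suppose that $c_NR^{HB}\notin\RD$. The vectors lying coordinatewise above some $\bar R$ with $R\in\RD$ form a convex set. It is closed by Lemma \ref{lem:basic}(a), and it does not contain $c_Nb$. Hence some $\mu\ge0$ satisfies $\sum_m\mu_m\bar R_m>c_N\sum_m\mu_mb_m$ on all of $\RD$. Put $M_i=\sum_{m\ge i}\mu_m$, and choose $R^k\in\RD$ with $\bar R^k_k=b_k$. Consider the switch that uses $R^k$ on each interval $[i,k]$ of an optimal partition. It lies in $\RD$ by Theorem \ref{thm:all}. As $f_k([i,k])\le M_ib_k$, its value is at most $\Gamma(b,M)\le c_N\sum_m\mu_mb_m$; the last inequality extends to zero entries by continuity. This is a contradiction.

Finally, let $0\le c<c_N$, and choose $b,M$ with $\Gamma=\Gamma(b,M)>c\sum_m\mu_mb_m$. For $1\le k\le N$, let $R^k$ have first entry $b_k$, entry $k+1$ equal to $\Gamma/M_N$ if $k<N$, and all other entries zero. Let $\Gamma_m$ be the minimum in (\ref{eq:cN}) for the indices $1,\dots,m$, with $\Gamma_0=0$, and put $y_m=\Gamma_m-\Gamma_{m-1}$. Shortening the last interval shows $y_m\ge0$. Appending an interval shows $y_i+\dots+y_k\le M_ib_k$.

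It follows that $f_k(S)\ge\sum_{m\in S}y_m$ for every nonempty $S$. Indeed, $f_k(S)=M_{\min S}b_k$ if $\max S\le k$, and $f_k(S)\ge\Gamma$ otherwise. By (\ref{eq:cake}), every blend satisfies
\[
\sum_mM_mB_m\ge\sum_my_m\sum_k\lambda_{k,m}=\Gamma .
\]
Apply Lemma \ref{lem:bin} to $R^1,\dots,R^N$. The set $\K'=\RD/p$ has $b_m(\K')\le b_m+\epsilon$, and its members satisfy $\sum_m\mu_m\bar R_m\ge\Gamma-M_1\epsilon$. So $cR^{HB}\in\RD$ would imply $c\sum_m\mu_m(b_m+\epsilon)\ge\Gamma-M_1\epsilon$, which is false for small $\epsilon$. \done

\paragraph*{Remark 1} In these examples $R_{HB}(D_1,\dots,D_m)\ge p(b_1-\epsilon)$. By (\ref{eq:wz}), all the ratios $R_{HB}(D_1,\dots,D_m)/R^*_{X|Y_m}(D_m)$ tend to $1$ as $\epsilon\to0$. Of the two causes of rate loss separated in \cite{TD}, only progressive encoding remains in the limit.

\section{The Doubly-symmetric Binary Source}
\label{sec:dsbs}

We now consider the DSBS with $1/2\ge p_1\ge\dots\ge p_N>0$. No scaling or approximation is involved in this section.

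\subsection{The Rate Region for $N$ Stages}

Let $G_p(q)=h(p*q)-h(q)$. Differentiating twice gives
\begin{equation}\label{eq:g}
g_m(z):=G_{p_m}''(z)=\frac{1}{z(1-z)\,[1+\kappa_mz(1-z)]},\qquad\kappa_m=\frac{(1-2p_m)^2}{p_m(1-p_m)},
\end{equation}
so that $g_1\ge\dots\ge g_N>0$. Put $\delta_m=(p_m-D_m)_+$. For $\theta$ in the box $\Theta=\prod_m[\delta_m/p_m,1]$, define
\begin{gather*}
\ell_m(z)=\delta_m+\theta_m(z-p_m),\qquad v_m=\max(0,\ell_1,\dots,\ell_m),\qquad v_0=0,\\
F_m(\theta)=\sum_{i=1}^m\int_0^{1/2}\big(v_i(z)-v_{i-1}(z)\big)g_i(z)\,dz .
\end{gather*}

\begin{theorem}\label{thm:dsbs}
For the DSBS, a nonnegative $R$ belongs to $\RD$ if and only if some $\theta\in\Theta$ satisfies $\bar R_m\ge F_m(\theta)$ for all $m$. Each $F_m$ is convex, and $R_{HB}(D_1,\dots,D_m)=\min_\Theta F_m$. Test chains in which $U_m$ takes at most $2m+1$ values suffice.
\end{theorem}

The proof is in Appendix \ref{app:dsbs}. When $p_1=1/2$ and $D_1\le1/2$, the choice $\theta_1=1$ is best, and the function computed in \cite{TD} becomes a convex minimization in one variable:
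\[
R_{HB}(D_1,D_2)=\ln2-h(D_1)+\min_{\theta_2}\int_0^{1/2}\big(\ell_2(z)-(z-D_1)_+\big)_+\,g_2(z)\,dz .
\]

\subsection{Generalized Successive Refinability for the DSBS}

For $0<p<1/2$, let $d_c(p)\in(0,p)$ be the critical distortion of \cite{WZ}, which is the root of $G_p(d)+(p-d)G_p'(d)=0$.

\begin{theorem}\label{thm:class}
A DSBS with positive crossover probabilities is generalized successively refinable along every distortion vector if and only if $p_1,\dots,p_N$ take at most one value below $1/2$.

Furthermore, let $N=2$, $1/2>p_1>p_2>0$ and $d_c(p_1)\le D_1<p_1$. Then the DSBS is generalized successively refinable along $(D_1,D_2)$ only in the degenerate case $R_{HB}(D_1,D_2)=R^*_{X|Y_1}(D_1)$.
\end{theorem}

This is also proved in Appendix \ref{app:dsbs}. The obstruction is that $g_2/g_1$ is strictly decreasing, so the two stages prefer different slopes $\theta_1$.

\section{Conclusion}
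\label{sec:con}

Up to scaling and limits, convexity, the sum-incremental property and switching are the only laws obeyed by all multistage Wyner-Ziv regions with degraded side informations and stage-dependent distortion measures. For binary sources blending takes the place of switching, and the uniform bit under Hamming distortion already exhibits every possible shape. Generalized successive refinability of this source is thus a feature of special side informations. It fails at some distortions as soon as two different crossover probabilities in $(0,1/2)$ are present, and with flags the loss approaches the largest factor possible for any finite source. We have not determined the largest additive loss for a binary source, or the smallest alphabet on which blending can fail.

\appendix

\section{Proof of Theorem \ref{thm:all}}
\label{app:all}

\begin{lemma}\label{lem:basic}
Let $\K$ be admissible.
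\begin{enumerate}
\item[(a)] Suppose that $\K$ is closed under switching and contains $R^0$ with $\bar R^0_N\le C$. Then each $R\in\K$ dominates some $R'\in\K$ with $\bar R'_N\le NC$. Consequently, for each $\epsilon>0$ there are $R^1,\dots,R^J\in\K$ such that every vector of $\K+\epsilon e_1$ dominates one of them.
\item[(b)] Suppose that for every $\epsilon>0$ the set $\K$ is $\epsilon$-close to an admissible set that is closed under blends with given weights $\lambda$. Then $\K$ is closed under these blends.
\end{enumerate}
\end{lemma}

\noindent{\em Proof.} (a) If all $R_i\le C$, take $R'=R$. Otherwise let $m$ be the first index with $R_m>C$, and switch from $R$ to $R^0$ at stage $m$. The partial sums before $m$ are unchanged. The others are at most $\bar R_{m-1}+C\le\min(\bar R_m,NC)$. The second claim follows by taking a finite net of the compact set $\{R'\in\K:\bar R'_N\le NC\}$.

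(b) Since $\sum_j\Lambda_j(1,m)\le N$,
\begin{equation}\label{eq:lip}
\text{adding $\epsilon e_1$ to every $R^j$ raises each $\bar B_m$ by at most $N\epsilon$.}
\end{equation}
Hence a blend $B$ of members of $\K$ satisfies $B+(N+1)\epsilon e_1\in\K$ for all $\epsilon>0$, and $\K$ is closed. \done

\noindent{\em Necessity}

By Lemma \ref{lem:basic}(b), it suffices to treat $\RD$ itself. It is convex by time sharing. Let $R^j\in\RD$ dominate the rate vector $I^j$ of a test chain $U^j$, and take these chains conditionally independent given $X$. For a switch $j_1,\dots,j_N$, put $U_m=(U^j_{\tau_j(m)})_{j\le J}$. This is a test chain, because $U_m$ contains $U_m^{j_m}$.

Fix $m$, and let $j=j_m$ and $\tau=\tau_j(m-1)$. Let $V$ collect the components other than the $j$th, which are the same in $U_{m-1}$ and $U_m$. Then
\begin{align*}
I_m&=H(U^j_m|U^j_\tau,V,Y_m)-H(U^j_m|U^j_\tau,X)\le I(X;U^j_m|U^j_\tau,Y_m)\\
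&=\sum_{i=\tau+1}^mI(X;U^j_i|U^j_{i-1},Y_m)\le\sum_{i=\tau+1}^mI^j_i ,
\end{align*}
where the last step is (\ref{eq:late}). Summing gives $\bar I_m\le\sum_j\bar R^j_{\tau_j(m)}$, so the switch lies in $\RD$.

\medskip\noindent{\em Proof of Lemma \ref{lem:all}}

Let $X$ consist of independent uniform strings $X_{j,i}$ of $R^j_i$ bits, and let the side informations be constant. A reconstruction at stage $m$ is an index $j$ together with a guess of $(X_{j,1},\dots,X_{j,m})$. Its distortion is $0$ if the guess is right and $1$ otherwise. Take $D=0$.

The chain $U_m=(X_{j,1},\dots,X_{j,m})$ attains $R^j\ln2$. By the necessity part, all the stated vectors are then achievable. Conversely, the reconstructions $\hat X_1,\dots,\hat X_N$ of any test chain name random indices $j_1,\dots,j_N$, and so define a random switch $B$. Each value of $(\hat X_1,\dots,\hat X_m)$ determines $\bar B_m$ of the bits of $X$. Therefore
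\[
\bar I_m=I(X;U_1,\dots,U_m)\ge H(X)-H(X|\hat X_1,\dots,\hat X_m)\ge(\ln2)\,\E\bar B_m ,
\]
and $I/\ln 2$ dominates the convex combination $\E B$ of switches.

\medskip\noindent{\em Sufficiency}

Take $R^1,\dots,R^J$ from Lemma \ref{lem:basic}(a), and round their entries up to multiples of $1/n$, where $n\ge N/\epsilon$. They remain in $\K$. Lemma \ref{lem:all}, applied to the vectors $nR^j$, gives a rescaled region $\K'$ with $\K'\subseteq\K$ and $\K+2\epsilon e_1\subseteq\K'$. \done

\section{Proof of the Converse of Theorem \ref{thm:bin}}
\label{app:nec}

Condition 3 clearly implies condition 2. Here we show that 2 implies 1. By Lemma \ref{lem:basic}(b), it suffices to show that $\RD$ is closed under blending when $X$ is binary. We may assume $\pi=P(X=1)\in(0,1)$, since otherwise the region is the whole orthant.

The {\em potential} of a random variable $U$ is the function $u(z)=\E(z-P_U)_+$ on $[0,1]$, where $P_U=P(X=1|U)$. Let $u_0(z)=(z-\pi)_+$. We use the following classical result.

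\begin{fact}[\cite{Bla,Str}]\label{fact:cx}
Let $P,P'$ be finite-valued random variables in $[0,1]$ with equal means, such that $\E(z-P)_+\le\E(z-P')_+$ for all $z$. Then they can be coupled so that $\E[P'|P]=P$.
\end{fact}

\begin{lemma}\label{lem:pot}
Functions $u_1,\dots,u_N$ are the potentials of a finite-valued chain $U_1\mk\cdots\mk U_N\mk X$ if and only if they are convex and piecewise linear, agree with $u_0$ at $0$ and $1$, and satisfy $u_0\le u_1\le\dots\le u_N$.
\end{lemma}

\noindent{\em Proof.} The posteriors of a chain form a martingale, so necessity follows from Jensen's inequality. Conversely, the slopes of $u_m$ lie in $[0,1]$, and its right derivative on $[0,1)$ is the distribution function of a law on $[0,1]$ with mean $1-u_m(1)=\pi$. Fact \ref{fact:cx} gives a Markov martingale $P_1,\dots,P_N$ with these laws. Draw $X$ as a Bernoulli($P_N$) variable and set $U_m=P_m$. \done

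Let $\phi_m(q)$ be the value of $H(X|Y_m)$ when $X$ is Bernoulli($q$) and the channels are unchanged. It is concave and continuous, smooth on $(0,1)$, and zero at both ends. The difference $\phi_m-\phi_{m+1}=H(Y_{m+1}|Y_m)-H(Y_{m+1}|X,Y_m)$ is also concave in $q$. So the functions $w_m=-\phi_m''$ satisfy $w_1\ge\dots\ge w_N\ge0$. We have
\[
\phi_m(q)=\int_0^1\big[z(1-q)-(z-q)_+\big]w_m(z)\,dz,\qquad H(X|U,Y_m)=\E\phi_m(P_U).
\]
Thus $I_m=\int(u_m-u_{m-1})w_m$, and summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{k=1}^m\int(u_k-u_{k-1})w_k=\sum_{k=1}^{m-1}\int(u_k-u_0)(w_k-w_{k+1})+\int(u_m-u_0)w_m .
\end{equation}
This expression is nondecreasing in each of $u_1,\dots,u_m$.

The least distortion attainable from $(U,Y_m)$ is the mean of a concave function of $P_U$, namely the Bayes risk under that prior. It is therefore an affine function of the potential. By Fact \ref{fact:cx} and Jensen's inequality, it does not increase when the potential increases.

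Now let $R^j\in\RD$ dominate the rate vector $I^j$ of a test chain with potentials $u^j_m$. Given weights $\lambda$, define
\[
u_m=\max_{1\le k\le m}\ \sum_j\lambda_{j,k}u^j_k .
\]
These functions satisfy the conditions of Lemma \ref{lem:pot}. Since $u_m\ge\sum_j\lambda_{j,m}u^j_m$, the resulting chain meets every distortion constraint. Writing each $u_k^j$ as a telescoping sum shows that
\[
u_m\le V_m:=u_0+\sum_j\sum_{i\le m}\Lambda_j(i,m)\,(u^j_i-u^j_{i-1}).
\]
With $\Lambda_j(i,i-1)=0$, we obtain
\begin{align*}
\bar I_m&\stackrel{(a)}{\le}\sum_{k\le m}\int(V_k-V_{k-1})w_k
=\sum_j\sum_{i\le m}\sum_{k=i}^m\big[\Lambda_j(i,k)-\Lambda_j(i,k-1)\big]\int(u^j_i-u^j_{i-1})w_k\\
&\stackrel{(b)}{\le}\sum_j\sum_{i\le m}\Lambda_j(i,m)I^j_i\stackrel{(c)}{\le}\bar B_m .
\end{align*}
Here (a) uses the monotonicity of (\ref{eq:abel}), and (b) uses $w_k\le w_i$. Step (c) is summation by parts, since $\Lambda_j(i,m)$ is nonincreasing in $i$ and $R^j$ dominates $I^j$. Hence $B\in\RD$. \done

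\section{Proof of Lemma \ref{lem:bin} and the Forward Part of Theorem \ref{thm:bin}}
\label{app:con}

For a test chain of a flagged DSBS, let $Q_m=\min(P_{U_m},1-P_{U_m})$. Each flag is independent of $(X,U_m)$. Conditioning on $U_m$ and the flag gives
\begin{equation}\label{eq:sym}
I(X;U_m|Y_k)=\E G_{Z_k}(Q_m),\qquad\min_fP\{X\ne f(U_m,Y_m)\}=\E Z_m-\E(Z_m-Q_m)_+ .
\end{equation}
Put $x_m(t)=\E(1-e^tQ_m)_+$. This is nonincreasing in $t$. It is nondecreasing in $m$, because the integrand is a convex function of the posterior.

For $0<p\le z\le1/2$, $0\le q\le1/2$ and $T=\ln(1/p)>3$, we claim that
\begin{equation}\label{eq:G}
p\int_3^T(1-e^tq)_+\,dt\le G_z(q)\le z\ln(1/q).
\end{equation}
Concavity of $h$ gives $G_z(q)\le z(1-2q)h'(q)$, and hence the upper bound. For the lower bound put $y=p*q$, so that $q\le y\le2\max(p,q)$. Then
\[
G_z(q)\ge G_p(q)\ge p(1-2y)\ln\frac{1-y}{y}\ge p\Big(\ln\frac1y-\frac2e-\ln2\Big)\ge p\Big(\min\Big\{T,\ln\frac1q\Big\}-3\Big).
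\]
Also $G_z(q)\ge0$. The integrand in (\ref{eq:G}) is at most $1$ and vanishes for $t\ge\ln(1/q)$, so the claim follows.

\medskip\noindent{\em The construction}

Put $C=\bar R^1_N+\epsilon$. We first choose $A\ge\max(2,N)$ large, and then $p$ small. Let
\[
t_{j,m}=A^j\bar R^j_m,\qquad t_{0,N}=3,\qquad\eta=\max_{1\le j\le J}\frac{t_{j-1,N}}{t_{j,1}} .
\]
The first entries $R_1^j$ are positive, so $\eta=O(1/A)$. We take $A$ so large that $\eta<1$ and
\begin{equation}\label{eq:A}
NC\big((1-\eta)^{-2}-1\big)\le\epsilon,\qquad
\frac{1+N/A}{1-1/A}\Big(\bar R^j_m+\frac{\ln A}{A}\Big)\le\bar R^j_m+\frac\epsilon N\quad\text{for all }j,m.
\end{equation}
Set $\sigma=A^{-J-2}$, $z_{j,m}=e^{-t_{j,m}}$, and $p_m=p\,(1+(N-m)/A)$ for $0\le m\le N$. Define the flags and distortion levels by
\[
P(Z_m=z_{j,m})=\frac{\sigma pA^j}{z_{j,m}}\quad(1\le j\le J),\qquad Z_m=p_m\text{ otherwise},\qquad D_m=\E Z_m-\sigma p .
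\]
We take $p$ so small that these probabilities sum to less than $1$, that $2p<z_{J,N}$, and that $T=\ln(1/p)$ satisfies $T-4\ge2NC/(\sigma\eta)$.

Then $Z_m\ge p_m\ge p$ and $\E Z_m\le p_m+2\sigma pA^J\le p_{m-1}$. This allows $Y_m$ to be generated from $Y_{m+1}$. Discard $Z_{m+1}$, which leaves a binary symmetric channel with crossover probability $\E Z_{m+1}\le p_m$. Draw $Z_m$ independently, and add noise to raise the crossover probability to $Z_m$. The side informations are thus degraded.

By (\ref{eq:sym}), the distortion constraint of stage $m$ reads
\begin{equation}\label{eq:con}
\sum_jA^jx_m(t_{j,m})+\frac{P(Z_m=p_m)\,p_m}{\sigma p}\,x_m\Big(\ln\frac1{p_m}\Big)\ge1 .
\end{equation}
By (\ref{eq:I}) and (\ref{eq:late}),
\begin{equation}\label{eq:sand}
I(X;U_m|Y_m)\le\bar I_m\le I(X;U_m|Y_1).
\end{equation}
Write $\K'=\RD/p$.

\medskip\noindent{\em The upper bound}

Fix $j$, and toss one independent coin with success probability $\gamma=A^{-j}/(1-1/A)\le1$. On failure, every $U_m$ is an erasure symbol. On success, $U_N,\dots,U_1$ are produced from $X$ by a cascade of binary symmetric channels, with total crossover probability $z_{j,m}/A$ at $U_m$. Then $x_m(t_{j,m})=\gamma(1-1/A)=A^{-j}$, so (\ref{eq:con}) holds. By (\ref{eq:sym}), (\ref{eq:G}), (\ref{eq:sand}) and (\ref{eq:A}),
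\[
\bar I_m/p\le(1+N/A)\,\gamma\,(t_{j,m}+\ln A)\le\bar R^j_m+\epsilon/N .
\]
So $R^j+(\epsilon/N)e_1\in\K'$ for each $j$. By Appendix \ref{app:nec}, $\K'$ is closed under blending, and (\ref{eq:lip}) gives $\mathcal B+\epsilon e_1\subseteq\K'$.

\medskip\noindent{\em The lower bound}

By Lemma \ref{lem:basic}(a) and Fact \ref{fact:TD}, every member of $\K'$ dominates $I/p$ for a test chain with $s_m:=\bar I_m/p\le NC$ for all $m$. For this chain, (\ref{eq:sym}), (\ref{eq:G}) and (\ref{eq:sand}) give
\begin{equation}\label{eq:area}
s_m\ge\int_3^Tx_m(t)\,dt .
\end{equation}
Since $p\le p_m\le2p$, we have $T-1\le\ln(1/p_m)\le T$. As $x_m$ is nonincreasing, (\ref{eq:area}) implies $x_m(\ln(1/p_m))\le NC/(T-4)$. The second term of (\ref{eq:con}) is therefore at most $\eta$. Normalizing the summands of the first term gives weights $\lambda$ with
\[
A^jx_m(t_{j,m})\ge(1-\eta)\lambda_{j,m},\qquad\sum_j\lambda_{j,m}=1 .
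\]

To the pair $(j,1)$ assign the interval $(t_{j-1,N},t_{j,1})$, and to $(j,i)$ with $i\ge2$ assign $(t_{j,i-1},t_{j,i})$. These intervals are disjoint and lie in $(3,T)$. The interval of $(j,i)$ has length at least $(1-\eta)A^jR^j_i$. For $t$ in this interval and $i\le k\le m$, the two monotonicity properties give
\[
x_m(t)\ge x_k(t_{j,k})\ge(1-\eta)A^{-j}\lambda_{j,k}.
\]
Maximizing over $k$ and substituting into (\ref{eq:area}), we obtain
\[
s_m\ge(1-\eta)^2\sum_j\sum_{i\le m}\Lambda_j(i,m)R^j_i=(1-\eta)^2\bar B_m .
\]
By (\ref{eq:A}), $s_m+\epsilon\ge\bar B_m$ for all $m$. Hence $\K'+\epsilon e_1\subseteq\mathcal B$.

It remains to prove (\ref{eq:wz}). The upper bound gives $R_{HB}(D_1,\dots,D_m)/p\le\min_j\bar R^j_m+\epsilon\le C$. Apply the argument of the lower bound to a single optimal Wyner-Ziv variable for stage $m$, using only $k=m$. This gives $R^*_{X|Y_m}(D_m)/p+\epsilon\ge\sum_j\lambda_{j,m}\bar R^j_m\ge\min_j\bar R^j_m$. Lemma \ref{lem:bin} is proved.

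\medskip\noindent{\em Condition 1 implies condition 3}

Let $\K$ be closed under blending. Take $R^1,\dots,R^J$ from Lemma \ref{lem:basic}(a) and add $\epsilon e_1$ to each. The corresponding set $\mathcal B$ satisfies $\mathcal B\subseteq\K$ and $\K+2\epsilon e_1\subseteq\mathcal B$. Lemma \ref{lem:bin} then gives a flagged DSBS whose rescaled region is $3\epsilon$-close to $\K$. \done

\section{Proof of the Theorems for the DSBS}
\label{app:dsbs}

\subsection{Proof of Theorem \ref{thm:dsbs}}

For a chain $U_1\mk\cdots\mk U_N\mk X$, put $\tilde v_m(z)=\E(z-Q_m)_+$ on $[0,1/2]$. These functions are convex, vanish at $0$, have slopes in $[0,1]$, and are nondecreasing in $m$. Since $G_p(1/2)=G_p'(1/2)=0$, we have $G_{p_i}(q)=\int_0^{1/2}(z-q)_+g_i(z)\,dz$. By (\ref{eq:I}) and (\ref{eq:sym}), the distortion constraints are $\tilde v_m(p_m)\ge\delta_m$, and
\begin{equation}\label{eq:F}
\bar I_m=\sum_{i\le m}\int_0^{1/2}(\tilde v_i-\tilde v_{i-1})g_i=\sum_{i<m}\int_0^{1/2}\tilde v_i\,(g_i-g_{i+1})+\int_0^{1/2}\tilde v_m\,g_m .
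\end{equation}
The same identity holds for $F_m$ and the $v_i$. All weights on the right are nonnegative and each $v_i(z)$ is convex in $\theta$, so $F_m$ is convex.

\medskip\noindent{\em The lower bound}

Take any test chain. If $\delta_m=0$, let $\ell_m=0$. Otherwise take the left tangent of $\tilde v_m$ at $p_m$, whose slope lies in $[\tilde v_m(p_m)/p_m,1]$, and multiply it by $\delta_m/\tilde v_m(p_m)\le1$. The result is a line $\ell_m\le\tilde v_m$ through $(p_m,\delta_m)$ with slope in $[\delta_m/p_m,1]$. Thus $v_m\le\tilde v_m$ for all $m$, and (\ref{eq:F}) gives $\bar I_m\ge F_m(\theta)$.

\medskip\noindent{\em The upper bound}

Given $\theta\in\Theta$, set $u_m(z)=v_m(z)/2$ for $z\le1/2$, and $u_m(z)=u_m(1-z)+z-1/2$ for $z\ge1/2$. Since $v_m(0)=0$ and the slopes of $v_m$ lie in $[0,1]$, Lemma \ref{lem:pot} applies with $\pi=1/2$. The posterior laws are symmetric about $1/2$, so $\tilde v_m=2u_m=v_m$ on $[0,1/2]$. The chain meets the distortion constraints and has $\bar I_m=F_m(\theta)$. A maximum of $m+1$ lines has at most $m$ corners. So the law of $U_m$ has at most $m$ atoms on each side of $1/2$, and possibly one at $1/2$. \done

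\subsection{Proof of Theorem \ref{thm:class}}

By Theorem \ref{thm:dsbs}, the source is generalized successively refinable exactly when $F_1,\dots,F_N$ have a common minimizer. Note that $\theta_m$ can be decreased within $\Theta$ exactly when $\ell_m(0)<0$.

\medskip\noindent{\em Two different crossover probabilities}

Let $N=2$, $1/2>p_1>p_2>0$ and $d_c=d_c(p_1)\le D_1<p_1$. The zero $\beta=p_1-\delta_1/\theta_1$ of $\ell_1$ increases from $0$ to $D_1$ with $\theta_1$, and
\[
\frac{dF_1}{d\theta_1}=\int_\beta^{1/2}(z-p_1)g_1(z)\,dz=G_{p_1}(\beta)+(p_1-\beta)G'_{p_1}(\beta).
\]
This is strictly increasing in $\beta\in(0,p_1)$ and vanishes at $d_c$. So every minimizer of $F_1$ has $\beta=d_c$. There the derivative is zero and $\ell_1(0)<0$.

Let $\theta$ be a common minimizer of $F_1$ and $F_2$. We claim that
\[
\Delta:=F_2(\theta)-F_1(\theta)=\int_0^{1/2}\big(\ell_2-(\ell_1)_+\big)_+\,g_2=0 .
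\]
Suppose that $\Delta>0$. Then $\ell_2\ne\ell_1$, and the interval $\mathcal C=\{z\in(d_c,1/2):\ell_2(z)>\ell_1(z)\}$ is nonempty. Indeed, if $\ell_2(z)>0$ at some $z\le d_c$, then $\ell_2(d_c)>0=\ell_1(d_c)$. Differentiating under the integral gives
\[
\frac{\partial F_2}{\partial\theta_1}=-\int_{\mathcal C}(z-p_1)g_2(z)\,dz .
\]
We show that the last integral is negative. Then decreasing $\theta_1$ lowers $F_2$, which is a contradiction. There are two cases.

\begin{itemize}
\item $\mathcal C=(d_c,\omega)$ with $\omega\le1/2$. By (\ref{eq:g}), $r=g_2/g_1$ is strictly decreasing on $(0,1/2)$. Hence
\[
\int_{d_c}^{1/2}(z-p_1)g_2=\int_{d_c}^{1/2}(z-p_1)\big(r(z)-r(p_1)\big)g_1<0 .
\]
As a function of $\omega$, the integral $\int_{d_c}^\omega(z-p_1)g_2$ starts at zero, decreases until $\omega=p_1$, and then increases to this negative value. It is therefore negative.

\item $\mathcal C=(\alpha,1/2)$ with $\alpha>d_c$. Then $\ell_2<\ell_1$ on $[0,\alpha)$. So $\mathcal C$ is the whole set where $\ell_2>(\ell_1)_+$, and $\ell_2(0)<0$. Optimality of $\theta_2$ requires $\partial F_2/\partial\theta_2=\int_{\mathcal C}(z-p_2)g_2\le0$. Since $p_1>p_2$, it follows that $\int_{\mathcal C}(z-p_1)g_2<0$.
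\end{itemize}

Thus $\Delta=0$, which is the second statement of the theorem. If $D_2=0$, then $\ell_2(z)=z$ and $\Delta>0$ at every minimizer of $F_1$, so no common minimizer exists.

For general $N$, suppose that $1/2>p_i>p_k$. Take $D_i=d_c(p_i)$, $D_k=0$, and $D_m=1/2$ at all other stages. By (\ref{eq:F}), setting $\theta_m=0$ at those other stages increases none of $F_1,\dots,F_N$. The functions $F_i$ and $F_k$ are then those of the two-stage problem, and have no common minimizer.

\medskip\noindent{\em At most one crossover probability below $1/2$}

Let $p_m=1/2$ for $m\le k$ and $p_m=p<1/2$ for $m>k$, where $0\le k\le N$. For $m\le k$, the choice $\theta_m=1$ minimizes $\ell_m$ at every point of $[0,1/2]$, so it is optimal for all of $F_1,\dots,F_N$. Fix these choices, and write $v=v_k$ and $g=G_p''$. For $m>k$,
\begin{equation}\label{eq:Phi}
F_m=F_k+\int_0^{1/2}(v_m-v)g\ \ge\ F_k+\max_{k<i\le m}\Phi_i(\theta_i),\qquad\Phi_i(\theta_i)=\int_0^{1/2}(\ell_i-v)_+\,g .
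\end{equation}
Choose each $\theta_i$, $i>k$, to minimize $\Phi_i$. It suffices to show that the functions $\max(v,\ell_i)$ are totally ordered. Then (\ref{eq:Phi}) is an equality for every $m$, and $\theta$ is a common minimizer.

If $\delta_i\le v(p)$, the tangent construction in the proof of Theorem \ref{thm:dsbs} gives $\min\Phi_i=0$, so $\max(v,\ell_i)=v$. If $\delta_i>v(p)$, then $\mathcal C_i=\{z\in(0,1/2):\ell_i(z)>v(z)\}$ is an interval $(\alpha_i,\omega_i)$ containing $p$, and the concave function $\ell_i-v$ has at most two zeros. The one-sided derivatives of $\Phi_i$ therefore equal
\[
\Psi_i=\int_{\alpha_i}^{\omega_i}(z-p)g(z)\,dz .
\]
At the endpoint $\theta_i=\delta_i/p$ this follows by monotone convergence, with the value $-\infty$ allowed. Optimality gives $\Psi_i\ge0$ if $\theta_i<1$, and $\Psi_i\le0$ if $\ell_i(0)<0$.

Suppose that two of these lines, $\ell$ and $\ell'$, give incomparable functions, and name them so that $\ell(p)\le\ell'(p)$. There is a point $z_0$ with $\ell(z_0)>\max(v(z_0),\ell'(z_0))$. The lines cross at a point $z_1\ne z_0$ of the segment between $p$ and $z_0$. By concavity of $\ell-v$, both exceed $v$ at $z_1$.

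Let $s$ be the index of the steeper line and $f$ that of the flatter one. To the right of $z_1$ we have $\ell_s>\ell_f$, so $\omega_f\le\omega_s$. To the left we have $\ell_s<\ell_f$. This gives $\ell_s(0)<\ell_f(0)\le0$, hence $\alpha_s>0$ and $\ell_f(\alpha_s)>\ell_s(\alpha_s)=v(\alpha_s)$. So $\alpha_f<\alpha_s$. Both intervals contain $p$, and therefore $\Psi_f<\Psi_s$. On the other hand, $\theta_f<1$ and $\ell_s(0)<0$ give $\Psi_f\ge0\ge\Psi_s$. This contradiction completes the proof. \done

\end{document}
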